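# Near-optimal quantum algorithms for 2-player games and element distinctness on trees of unknown structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary trees that can only be explored locally, starting from the root, given upper bounds $T$ on the size and $n\le T$ on the depth. Quantum backtracking searches such a tree with $O(\sqrt{nT})$ queries. We show that two other basic quantum speedups also survive in this model.

- Any AND-OR tree can be evaluated with $O(\sqrt{nT}\log^6T)$ queries, whatever its depth. The algorithm is one quantum walk, with no preprocessing. It stores polylogarithmically many vertex names if parents can be queried, and $O(n)$ times as many otherwise. Ambainis and Kokainis obtained $T^{1/2+o(1)}$ queries for depth $T^{o(1)}$ and asked for a space-efficient algorithm. For a constant number of alternations, we achieve $O(\sqrt{nT})$ queries.
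- Element distinctness on the labels of the tree can be solved with $\tilde O(T^{2/3}n^{1/3})$ queries. For every fixed $k$, the $k$-subset problem can be solved with $\tilde O(T^{k/(k+1)}n^{1/(k+1)})$ queries.

For $n\ge 2\log T$, these query bounds are optimal up to logarithmic factors. For the second result, optimality is shown for element distinctness and $k$-sum over large alphabets.

## 1 Introduction

The trees that arise in game playing and constraint solving are generated by local rules. We know how to list the moves in a position, but not how large the subtree behind a move is, or where the $i$-th vertex of the tree lies.

Three basic quantum speedups were found for spaces in which this information is available: search [Gro], AND-OR formula evaluation [FGG, ACR+, Rei] and element distinctness [Amb07]. Montanaro [Mon], using a walk of Belovs [Bel], transferred the first to unknown trees. His algorithm detects a marked vertex in a tree of size $T$ and depth $n$ with $O(\sqrt{nT})$ queries.

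Formulas are harder to transfer. The walk of [ACR+] evaluates a *known* formula in $O(\sqrt{nT})$ steps, but its weights are computed from the sizes of all subformulas. Ambainis and Kokainis [AK] used their tree size estimation algorithm to learn the top of the formula and then recursed. With $c$ levels of recursion, their bound is $\tilde O(n^cT^{1/2+1/(2c)})$. It is close to $\sqrt T$ when $n=T^{o(1)}$, but gives no speedup once $n\ge T^{1/8}$. Their algorithm also stores subtrees with up to about $nT^{1/c}$ vertices, and their first open question is whether this memory can be reduced.

We are not aware of earlier work on element distinctness in this model. The algorithm of [Amb07] accesses about $T^{2/3}$ items by index, and an unknown tree has no cheap index.

We resolve both problems up to logarithmic factors, for binary trees with given bounds $T$ and $n$.

**AND-OR trees of any depth.** We evaluate an unknown AND-OR tree with $\tilde O(\sqrt{nT})$ queries. Thus solving a game costs essentially no more than backtracking on a tree of the same size and depth. If vertices have $w$-bit names and parents can be queried, we use $w\,\mathrm{polylog}\,T$ qubits and no quantum RAM. With child queries alone, we use $nw\,\mathrm{polylog}\,T$ qubits. This answers the question of [AK].

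The starting idea is to change the rules of the game: *a player makes a move by naming a leaf below it*. A move that leads to $t$ leaves is then present in $t$ copies. In a quantum walk, these copies have exactly the effect of the missing weight. This already gives $O(a\sqrt{nT})$ queries for formulas with $a$ alternating levels. For general formulas, we let both players name a leaf. The two weights cancel, and what remains is a random sample of the tree, taken inside the walk at an additive cost.

**Meet-in-the-middle on unknown trees.** For fixed $k$, we decide whether some $k$ vertices have labels in a given relation with $\tilde O(T^{k/(k+1)}n^{1/(k+1)})$ queries. For polylogarithmic depth, this matches the bound for arrays [Amb07, CE] up to logarithms. For example, $\tilde O(T^{2/3}n^{1/3})$ queries decide whether two backtracking procedures produce a common value. This result concerns query complexity only.

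**Lower bounds.** For $2\log T\le n\le T$, an unknown tree can simulate an array of about $T/n$ cells, each costing about $n$ queries. This gives matching lower bounds for AND-OR trees, and for element distinctness and $k$-sum over large alphabets. The $\Omega(\sqrt{nT})$ bound for search is essentially known [AA].

**Related work and sources of ideas.** Vihrovs [Vih] extends backtracking to steps of variable cost, for OR trees. Verclytte and Jakubik [VJ] speed up recursions of maxima and sums in polynomial space, when the branching structure is given.

Our Lemma 3 is a form of the known analysis of formula walks [FGG, ACR+, RŠ] and its electrical interpretation [JK], stated for strategies in sequence form [vS]. Composition at average cost, with no constant factor per level, is also the theme of [BJY]. Splitting a formula at a pivot goes back to [Spi], and the halving in Lemma 9 is modelled on reversible pebbling [Ben]. Algorithm 2 follows the setup–update–check pattern of [Amb07, MNRS].

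## 2 Preliminaries

### 2.1 Setting

Vertices have $w$-bit names. Black boxes, which can be queried in superposition, describe a rooted forest with at most two children per vertex. For a vertex $v$ they return:

- the number of children of $v$, and its $i$-th child;
- the parent of $v$, if there is one;
- the label of $v$.

We are given a root $r$, and the input $\mathcal T$ is its component. The other components model positions that are well formed but cannot be reached from $r$.

**Parent queries.** The tree model of [AK] has no parent box. It can be simulated by naming each vertex by its path from the root; a parent query checks and deletes the last step. This replaces $w$ by $O(nw)$ and preserves all our query bounds.

**Larger degrees.** Using such path names, a vertex with $d$ children can be expanded into a binary tree. This multiplies the size by a constant and the depth by at most $\lceil\log d\rceil$.

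**AND-OR trees.** Here the label of a vertex is its type, OR or AND. We regard a false leaf as an OR with no inputs and a true leaf as an AND with no inputs. If a vertex has one child, we give it a second child, a leaf of its own type. This preserves the value and the depth, and the resulting tree has at most $T$ leaves. We also append to each name the depth and the type of the vertex.

### 2.2 Notation

- $T\ge2$ and $n\in[1,T]$ are given upper bounds on the number of vertices and the depth.
- $\mathcal T(v)$ is the subtree rooted at $v$, and $t(v)$ is its number of leaves. In an AND-OR tree, $\mathcal T(v)$ has $2t(v)-2$ edges.
- $[m]=\{1,\dots,m\}$, $\log$ is the binary logarithm, and $L=\lceil\log T\rceil+1$.
- $\tilde O$ hides powers of $L$. Bounded error means error at most $1/3$.

### 2.3 Search and size estimation

The next two results are needed only for the subset problem.

**Theorem 1** ([Mon, Theorems 1 and 2]). *In a tree of size at most $s$ and depth at most $n$, a marked vertex can be detected with error $\eta$ using $O(\sqrt{ns}\log\frac1\eta)$ queries. If exactly one vertex is marked, it can be found using $O(\sqrt{ns}\log^3(2n)\log\frac1\eta)$ queries.*

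**Theorem 2** ([AK, Theorem 2], with precision $1/3$). *Let a binary tree have depth at most $n$ and unknown size $s$. Given $s_0$, an algorithm with $O(\sqrt{ns_0}\log^2\frac1\eta)$ queries does one of the following, with probability at least $1-\eta$: it outputs a number in $[2s/3,4s/3]$, or it correctly reports that $4s/3>s_0$.*

By doubling $s_0$, we obtain $\hat s\in[s,2s]$ with $\tilde O(\sqrt{ns})$ queries and error inverse polynomial in $T$.

### 2.4 Weighted games

A *game* $G$ is a finite AND-OR tree with edge weights $c_e>0$. Player 1 owns the OR vertices and Player 0 owns the AND vertices. The *winner* is the player whose number is the value of $G$.

A *winning flow* is a function $f\ge0$ on the vertices such that:

- $f$ equals 1 at the root;
- at each vertex $x$ of the winner, including a leaf, $f(x)$ is the sum of $f$ over the children of $x$;
- at each vertex $x$ of the loser, $f(y)=f(x)$ for every child $y$.

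Every winning strategy, deterministic or randomized, gives such a flow. Write $f(e)$ for the value at the lower end of $e$. The *energy* $W(G)$ is the minimum, over winning flows, of

$$\sum_e c_ef(e)^2\quad\text{if the value is }0,\qquad\qquad \sum_e \frac{f(e)^2}{c_e}\quad\text{if the value is }1.$$

We use three immediate facts.

1. A subgame $G'$ that has the same value as $G$ and receives flow $\phi$ can be completed with energy $\phi^2W(G')$.
2. Let $\lambda G$ be $G$ with all weights multiplied by $\lambda$. Its energy is $\lambda W(G)$ for value 0 and $W(G)/\lambda$ for value 1.
3. Let the *dual* $G^*$ be $G$ with types exchanged and weights inverted. It has the opposite value and the same energy.

The *local description* of a vertex consists of its type, its neighbours, and the ratios between the weights of its edges. It does not have to say which neighbour is the parent.

**Lemma 3.** *Let $G$ have bounded degree, with a known root and known weights at the root. Let $W_0,W_1\ge1$ be known numbers such that $W(G)\le W_b$, where $b$ is the value of $G$. Then $b$ can be found with bounded error in $O(\sqrt{W_0W_1})$ steps of a quantum walk. Each step computes and uncomputes one local description.*

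*Proof.* See Section 4. ∎

For $t\ge1$ we define

$$\mathrm{cost}_t(G)=\begin{cases}W(G)/t,&\text{if the value is }0,\\ W(G),&\text{if the value is }1.\end{cases}$$

If $\mathrm{cost}_t(G)\le M$ for some $t\le T$, then Lemma 3 applies with $W_0=MT$ and $W_1=M$. The walk takes $O(M\sqrt T)$ steps, however large $G$ is.

## 3 Results and algorithms

### 3.1 Results

**Theorem 4.** *An AND-OR tree in the setting of Section 2.1 can be evaluated with bounded error using*

$$O\big(\sqrt{nT}\,\log^6T\big)$$

*queries, $w\,\mathrm{polylog}\,T$ qubits, and $w\,\mathrm{polylog}\,T$ elementary gates per query.*

**Theorem 5.** *Suppose in addition that on every path from the root the internal vertices form at most $a$ runs of equal type, for a known $a\ge1$. Then $O(a\sqrt{nT})$ queries suffice, with $aw\,\mathrm{polylog}\,T$ qubits and gates per query.*

**Note.** In a MIN-MAX tree, comparing the value with a threshold is an AND-OR problem on the same tree (cf. [CGY]). For $b$-bit payoffs, binary search therefore finds the value and an optimal first move with $O(b\log(2b))$ runs of either algorithm.

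**The $k$-subset problem.** The labels belong to a finite set $\Sigma$, and a relation $\mathcal R\subseteq\Sigma^k$ is known. We must decide whether there are $k$ distinct vertices whose labels form a tuple of $\mathcal R$. Element distinctness and $k$-sum on the leaves are special cases, with a blank label on internal vertices.

**Theorem 6.** *For fixed $k\ge2$, the $k$-subset problem in the setting of Section 2.1 can be solved with bounded error using $\tilde O(T^{k/(k+1)}n^{1/(k+1)})$ queries.*

**Theorem 7.** *Let $2\log T\le n\le T$. In the setting of Section 2.1, bounded-error quantum algorithms need:*

1. *$\Omega(\sqrt{nT})$ queries to evaluate AND-OR trees, even if $a=1$;*
2. *$\Omega(T^{2/3}n^{1/3})$ queries for element distinctness of the leaf labels, over an alphabet of size at least $T^2$;*
3. *$\Omega(T^{k/(k+1)}n^{1/(k+1)})$ queries to decide whether $k$ leaf labels sum to zero modulo $q$, for fixed $k\ge2$ and $q\ge T^k$.*

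*Proof.* See Section 7. ∎

### 3.2 Formulas with few alternations

A *wire* is a rooted tree in which some leaves are designated as *exits*. Its *OR-copy* has all edge weights $\sqrt n$, and all vertices other than the exits have type OR. Its *AND-copy* has weights $1/\sqrt n$ and type AND. In both cases, each exit is replaced by the root of some game. The result computes the OR, or the AND, of these games.

Suppose the wire has at most $s$ edges and its exits have depth at most $h$. Then:

- **(W1)** If the owner of the wire loses and its root has flow 1, its edges contribute at most $s\sqrt n$ to the energy.
- **(W2)** If the owner wins and routes a total flow $\mu$ to the exits, its edges contribute at most $\mu^2h/\sqrt n$.

For (W2), note that the flows at any one depth sum to at most $\mu$, so their squares sum to at most $\mu^2$. When we use $\mathcal T(v)$ as a wire, all its leaves are exits.

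*Proof of Theorem 5.* We define a game $H(v)$ with the same value as $v$. If $v$ is a leaf, $H(v)$ is that leaf.

Otherwise, for each leaf $u$ of $\mathcal T(v)$, let $v[u]$ be the first vertex on the path from $v$ to $u$ that is a leaf or has a type different from that of $v$. Take the copy of the wire $\mathcal T(v)$ that has the type of $v$, and put a separate copy of $H(v[u])$ at each exit $u$. The value is clearly preserved.

**Energy.** We claim that if $\mathcal T(v)$ has at most $a$ runs on each path, then

$$W(H(v))\le\begin{cases}2a\sqrt n,&\text{if the owner of $v$ wins},\\ 2a\sqrt n\,t(v),&\text{if the owner of $v$ loses}.\end{cases}$$

Leaves have energy 0. For internal $v$ we use induction on $a$.

If the owner of $v$ loses, every $v[u]$ is a leaf or is won by its own owner. By (W1),

$$W(H(v))\le 2t(v)\sqrt n+t(v)\cdot2(a-1)\sqrt n .$$

If the owner of $v$ wins, this player wins at some $v'=v[u]$. There are $t(v')$ exits carrying $H(v')$, and we split the flow evenly among them. By (W2),

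$$W(H(v))\le\sqrt n+t(v')\cdot\frac1{t(v')^2}\cdot2(a-1)\sqrt n\,t(v')\le2a\sqrt n .$$

This proves the claim. Lemma 3 now evaluates $H(r)$ in $O(a\sqrt{nT})$ steps.

**Implementation.** A vertex of $H(r)$ is named by at most $a$ triples, one for each wire entered. A triple contains the top vertex $v$, the position in $\mathcal T(v)$, and the vertex $v[\cdot]$ if the position is at or below it. Passing to a neighbour changes only the end of this list and takes $O(1)$ queries. ∎

### 3.3 Algorithm for general formulas

The game $H$ pays $\sqrt n$ at each alternation. To avoid this, we treat a whole path of $\mathcal T$ at once and recurse only into the subtrees hanging from it. We need two tools.

The first lets the construction of a game depend on random choices. The expectation in it has coefficient exactly 1, so the lemma can be applied many times in succession.

**Lemma 8** (sampling). *Let $\mathcal S$ be a wire with at most $s$ edges and $t\ge2$ exits, each of depth at most $h$. Let $B\ge0$. Let $X$ equal each exit with probability $1/(t+B)$, and a symbol $\bot$ with probability $B/(t+B)$. Suppose a game $G_x$ is given for each outcome $x$, all with the same value. Then there is a game $P$ with this value such that*

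$$\mathrm{cost}_t(P)\le\mathbb E\,\mathrm{cost}_t(G_X)+\frac{s\sqrt n}{t}+\frac h{\sqrt n}+2 .$$

*It consists of two layers of copies of $\mathcal S$, followed by rescaled copies of the games $G_x$. The weights and scale factors that it introduces depend only on $n$ and $B$.*

*Proof.* See Section 5.1. ∎

The instruction "sample from $(\mathcal S,B)$" will mean: form this game $P$, where $G_x$ is the game defined by the remaining instructions on outcome $x$. No measurement takes place.

The second tool lets the walk follow a path in small space. Knowing the name of a leaf does not tell us which child leads to it, and we do not want to store all the turns.

**Lemma 9** (rails). *Let $v=v_0,\dots,v_m=u$ be the path from an internal vertex to a leaf below it. There is a tree $R(v,u)$ of degree at most 3, with a start, an end, and distinct vertices $s_0,\dots,s_{m-1}$ called stations, such that:*

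1. *it has at most $10t(v)L$ edges;*
2. *its main path, from start to end, has length at most $5nL$ and contains the stations in order, and no station has a neighbour off this path;*
3. *given $v$ and $u$, each vertex is named by $O(L)$ names from $\mathcal T$, and its neighbours can be listed with $O(1)$ queries. The start and end have known names. Stations are recognizable, and the name of $s_i$ determines $v_i$ and $v_{i+1}$.*

*Proof.* See Section 5.2. ∎

We root $R(v,u)$ at its start. Algorithm 1 defines a game $F_D(v)$ with the same value as $v$. Let $\bar F_D(v)$ be the result of the same construction on the tree with all types exchanged. Its dual $\bar F_D(v)^*$ also has the value of $v$. Put $\epsilon=1/L$.

---

**Algorithm 1.** Construction of the game $F_D(v)$.

If $v$ is a leaf or $D=0$, return $\mathcal T(v)$ with unit weights. Otherwise:

1. **Size.** For each $j=0,\dots,L-1$, sample $L^3$ times from $(\mathcal T(v),2^j)$. Let $Y$ be the total number of outcomes other than $\bot$, divided by $L^3$. Let $\hat t$ be the smallest integer in $[T]$ minimizing $|\Phi(\hat t)-Y|$, where
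$$\Phi(z)=\sum_{j=0}^{L-1}\frac z{z+2^j}.$$

2. **Pivot.** Sample a leaf $u$ from $(\mathcal T(v),0)$. Let $v_0,\dots,v_m$ be the path from $v$ to $u$, and let $l_i$ be the child of $v_i$ off this path.

3. **Profile.** Form a wire $\mathcal S$ from $R(v,u)$ by joining $\mathcal T(l_i)$ to $s_i$ for each $i$, and $u$ to the end. Its exits are the $t(v)$ leaves added in this way. Sample $L^4$ times from $(\mathcal S,0)$. Let $\hat p_i$ be the fraction of outcomes in $\mathcal T(l_i)$.

4. **Weights.** Put $\alpha_0=1+\epsilon$, $\beta_0=1$ and
$$(\alpha_{i+1},\beta_{i+1})=\begin{cases}(\alpha_i-\hat p_i/\beta_i,\ \beta_i),&\text{if $v_i$ is OR},\\ (\alpha_i,\ \beta_i-\hat p_i/\alpha_i),&\text{if $v_i$ is AND}.\end{cases}$$

5. **Final game.** Take $R(v,u)$. Give $s_i$ the type of $v_i$, and all other vertices the type OR. Join the leaf $u$, with its own type, to the end. Join to $s_i$ the *side game*
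$$\beta_i^{-1}F_{D-1}(l_i)\ \text{ if $v_i$ is OR},\qquad \hat t\,\alpha_i\,\big(\bar F_{D-1}(l_i)^*\big)\ \text{ if $v_i$ is AND}.$$
Every edge outside the side games has weight $\sqrt n$.

---

The algorithm of Theorem 4 applies Lemma 3 to $F_{3L}(r)$.

Step 4 has a geometric meaning. We begin with a rectangle of sides $\alpha_0$ and $\beta_0$. Each subtree cuts off a strip of area $\hat p_i$, vertical for OR and horizontal for AND. One player will pay for widths and the other for heights, so each total is bounded by a side of the original rectangle. By induction,

$$\alpha_i\beta_i=1+\epsilon-\sum_{j<i}\hat p_j\ge\epsilon,$$

and both sequences are positive and nonincreasing. Since $\alpha_0,\beta_0\le2$, we get

$$\alpha_i,\beta_i\ge\epsilon/2.\tag{1}$$

### 3.4 Analysis of Algorithm 1

Write $t=t(v)$, $t_i=t(l_i)$ and $p_i=t_i/t$. The errors of steps 1 and 3 are measured by

$$\rho=\max\Big\{\frac{\hat t}t,\frac t{\hat t}\Big\},\qquad \Delta=\max_{j\le m}\ \max_{\tau\in\{\mathrm{OR},\mathrm{AND}\}}\ \Big|\sum_{i<j,\ v_i\text{ of type }\tau}(p_i-\hat p_i)\Big| .$$

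**Lemma 10.** *Suppose that $F_{D-1}(l_i)$ and $\bar F_{D-1}(l_i)^*$ have the value of $l_i$ for all $i$. Let $\kappa$ bound all the numbers $\mathrm{cost}_{t_i}(F_{D-1}(l_i))$ and $\mathrm{cost}_{t_i}(\bar F_{D-1}(l_i))$. Then, for all outcomes of the samples, the final game $G$ has the value of $v$ and*

$$\mathrm{cost}_t(G)\le O(\sqrt nL)+\rho\Big(1+\epsilon+\frac{4\Delta}\epsilon\Big)\kappa .$$

**Lemma 11.** *We have $\mathbb E\rho=1+O(1/L)$ and $\mathbb E\max_it_i\le3t/4$. For every pivot $u$, we have $\mathbb E[\Delta\mid u]=O(1/L^2)$.*

**Lemma 12.** *The game $F_{3L}(r)$ has degree at most 4. Its vertices can be named by $O(L^6)$ names from $\mathcal T$. A local description can be computed with $O(1)$ queries and $w\,\mathrm{polylog}\,T$ gates.*

These lemmas are proved in Sections 5.3–5.5.

*Proof of Theorem 4.* By Lemmas 8 and 10 and induction, $F_D(v)$ has the value of $v$. Bad samples can affect only the energy.

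One level of Algorithm 1 takes $2L^4+1$ samples. Each wire has $t$ exits, $O(tL)$ edges and exit depth $O(nL)$. Applying Lemma 8 to each sample and then Lemma 10 gives

$$\mathrm{cost}_t(F_D(v))\le K+\mathbb E\Big[\rho\Big(1+\epsilon+\frac{4\Delta}\epsilon\Big)\kappa\Big],\qquad K=O(\sqrt nL^5).\tag{2}$$

The variable $\rho$ is independent of $(u,\Delta)$. By Lemma 11, there is $\gamma=1+O(1/L)$ such that $\mathbb E[\rho(1+\epsilon+4\Delta/\epsilon)\mid u]\le\gamma$ for all $u$.

We claim that, for every AND-OR tree with depth at most $n$ and at most $T$ leaves,

$$\mathrm{cost}_t(F_D(v))\le\gamma^D\big(DK+2(3/4)^Dt\big).\tag{3}$$

For a leaf the cost is 0. For $D=0$, a deterministic winning strategy has energy at most $2t$. In the inductive step, the hypothesis covers both $F_{D-1}$ and $\bar F_{D-1}$, so we may take

$$\kappa=\gamma^{D-1}\Big((D-1)K+2(3/4)^{D-1}\max_it_i\Big).$$

This depends only on $u$. By Lemma 11, the right side of (2) is at most $K+\gamma^D((D-1)K+2(3/4)^Dt)$, which proves (3).

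For $D=3L$, we have $\gamma^D=O(1)$ and $(3/4)^DT\le1$. Hence $\mathrm{cost}_{t(r)}(F_{3L}(r))=O(\sqrt nL^6)$. Lemma 3 evaluates this game in $O(\sqrt{nT}L^6)$ steps, and Lemma 12 gives the bounds on queries, gates and space. ∎

### 3.5 Algorithm for the subset problem

A *piece* is a component of $\mathcal T$ after a known list of edges has been deleted. Its black boxes can be simulated by consulting the list. Below, subroutines have error $\eta=(2T)^{-c}$ for a sufficiently large constant $c$, and are stopped if they exceed their query bounds.

**Lemma 13.** *Given a piece and a bound $s=O(T)$ on its size, we can output one of its vertices, within statistical distance $\eta$ of uniform, using $\tilde O(\sqrt{ns})$ queries.*

**Lemma 14.** *For $40\le B\le40T$, we can partition $\mathcal T$ into $O(T/B)$ pieces of size at most $B$, with probability at least $0.99$, using $\tilde O(T\sqrt{n/B})$ queries.*

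Both are proved in Section 6. Set

$$\Lambda=(T/n)^{2/(k+1)},\qquad B=\lceil40n\Lambda\rceil,\qquad m=\lceil\sqrt{nB}\rceil .$$

Then $n\le m\le B\le40T$. The *window* of a vertex $x$ in a piece $P$ consists of $\min(m,|P|)$ consecutive vertices in the cyclic depth-first preorder of $P$, starting at $x$. It can be read with $O(m+n)=O(m)$ queries. Thus a whole window costs no more than sampling its first vertex.

---

**Algorithm 2.** The $k$-subset problem.

1. Partition $\mathcal T$ into pieces $P_1,\dots,P_p$ by Lemma 14.
2. Let $A_i$ be the following procedure, made unitary by keeping all its workspace. Draw $k-1$ independent samples from $P_i$. Check that each lies in $P_i$ by following at most $n$ parent pointers, and discard it otherwise. Record the vertices and labels in their windows.
3. Prepare $|\Psi\rangle=\bigotimes_iA_i|0\rangle$. Call a basis state *good* if some $k-1$ recorded vertices, together with one further vertex of $\mathcal T$, form a solution.
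4. Use amplitude estimation [BHMT] to decide whether the probability of a good state is zero or at least $(m/2B)^{k-1}$.

---

*Proof of Theorem 6.*

**Correctness.** Only vertices of $\mathcal T$ are recorded. If there is no solution, the probability of a good state is therefore zero.

Suppose $z_1,\dots,z_k$ is a solution. For $j<k$, the $j$-th window drawn from the piece of $z_j$ contains $z_j$ with probability at least $m/B-\eta\ge m/2B$. These events involve different samples, so they are independent. The probability of a good state is at least $(m/2B)^{k-1}=\Omega(\Lambda^{-(k-1)/2})$.

**Query complexity.** Each $A_i$ uses $\tilde O(m)$ queries, and $p=O(T/B)$. Steps 1 and 3 therefore cost $\tilde O(T/\sqrt\Lambda)$. Step 4 needs a constant number of copies of $|\Psi\rangle$ and $O(\Lambda^{(k-1)/4})$ applications of two reflections.

The first reflection flips the sign of good states. Mark a vertex if it completes a solution with $k-1$ recorded vertices. This test takes $O(1)$ queries. We run the detection algorithm of Theorem 1, flip the sign, and uncompute. The cost is $\tilde O(\sqrt{nT})$.

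The second is the reflection about $|\Psi\rangle$. Let $\Pi_i=I-A_i|0\rangle\langle0|A_i^{-1}$, acting on the $i$-th register. These projectors commute, and $|\Psi\rangle$ spans their common kernel. The operator

$$\sum_i|i\rangle\langle i|\otimes(I-2\Pi_i)$$

costs $\tilde O(m)$ queries. On each joint eigenspace, it is the phase oracle for the string of eigenvalues of $\Pi_1,\dots,\Pi_p$. We test whether this string is zero by Grover's algorithm, flip the sign, and uncompute. The cost is $\tilde O(\sqrt p\,m)=\tilde O(\sqrt{nT})$.

Both implementations act separately on mutually orthogonal subspaces, with error $O(\sqrt\eta)$ on each. Their error on any state is thus $O(\sqrt\eta)$, which is negligible over the whole run. The total number of queries is

$$\tilde O\Big(\frac T{\sqrt\Lambda}+\Lambda^{(k-1)/4}\sqrt{nT}\Big)=\tilde O\big(T^{k/(k+1)}n^{1/(k+1)}\big).\qquad∎$$

## 4 Proof of Lemma 3

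Attach to the root a half-edge $e_0$ of weight $W_0$. We regard it as the parent edge of the root and put $f(e_0)=1$. The walk has a basis state $|x,e\rangle$ for each vertex $x$ and each edge $e$ at $x$. Write $|e_0\rangle$ for the state of the half-edge.

Let $\mathsf S$ exchange the two states of each edge and fix $|e_0\rangle$. Let $\mathsf C=\bigoplus_x\mathsf C_x$, where:

- at an OR vertex, $\mathsf C_x$ fixes $\sum_e c_e^{1/2}|x,e\rangle$ and negates its orthogonal complement;
- at an AND vertex, $\mathsf C_x$ negates $\sum_ec_e^{-1/2}|x,e\rangle$ and fixes its orthogonal complement.

Put $U=\mathsf S\mathsf C$ and $\bar U=\frac1J\sum_{j<J}U^j$. Let $f$ be an optimal winning flow. In both cases below we choose signs from the root downwards, starting with $+$ on $|e_0\rangle$.

**Value 0.** Let $\psi=\sum\pm c_e^{1/2}f(e)|x,e\rangle$. The signs agree at the two ends of an edge. From a parent edge to the child edges, the sign is kept at OR vertices and reversed at AND vertices.

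At an OR vertex, $f$ is the same on all edges, so $\psi$ is parallel there to the fixed vector. At an AND vertex, conservation of flow makes $\psi$ orthogonal to the negated vector. Hence $U\psi=\psi$. Since $\|\psi\|^2=W_0+2W(G)\le3W_0$,

$$\|\bar U|e_0\rangle\|^2\ge\frac{|\langle\psi|e_0\rangle|^2}{\|\psi\|^2}\ge\frac13 .$$

**Value 1.** Let $\psi=\sum\pm c_e^{-1/2}f(e)|x,e\rangle$. Now the signs differ at the two ends of an edge. They are kept at AND vertices and reversed at OR vertices.

The same check gives $\mathsf C\psi=-\psi$. Also $\mathsf S\psi=-\psi+2W_0^{-1/2}|e_0\rangle$. Therefore $|e_0\rangle=\frac12\sqrt{W_0}\,(I-U)\psi$. The sum in $\bar U$ telescopes, and

$$\|\bar U|e_0\rangle\|^2\le\frac{W_0\|\psi\|^2}{J^2}\le\frac{1+2W_0W_1}{J^2}.$$

**The test.** Prepare a uniform superposition over $j<J$, apply $U^j$ to $|e_0\rangle$, and test whether the counter is still uniform. The test passes with probability $\|\bar U|e_0\rangle\|^2$. For a suitable $J=O(\sqrt{W_0W_1})$, a constant number of repetitions separates the two cases.

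We store $|x,e\rangle$ as an ordered pair of names, so $\mathsf S$ is a swap. To apply $\mathsf C$, we compute the local description of $x$ and replace the second name by its index in the list of neighbours. We then apply the constant-size matrix $\mathsf C_x$ and reverse the first two operations. Neither operator uses the direction of an edge. ∎

## 5 Proofs for general formulas

### 5.1 Sampling inside a game

*Proof of Lemma 8.* Define two games.

- $Q$ is the AND-copy of $\mathcal S$ with $G_x$ at exit $x$. Its root has an extra edge of weight $1/B$, leading to $B^{-1}G_\bot$.
- $P$ is the OR-copy of $\mathcal S$ with a copy of $Q$ at every exit. Its root has an extra edge of weight 1, leading to $BQ$.

If $B=0$, omit both extra edges and their terms below. Both games have the common value of the $G_x$. Put $Z=t+B$ and

$$\overline W=\mathbb E\,W(G_X)=\frac1Z\Big(\sum_{x\ne\bot}W(G_x)+B\,W(G_\bot)\Big).$$

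In the layer that the winner owns, send a fraction $1/Z$ of the flow to each exit and $B/Z$ along the extra edge.

If the value is 0, then (W2) and (W1) give

$$W(Q)\le\frac{t^2}{Z^2}\frac h{\sqrt n}+\sum_{x\ne\bot}\frac{W(G_x)}{Z^2}+\frac{B^2}{Z^2}\cdot\frac{1+W(G_\bot)}B=\frac{t^2h}{Z^2\sqrt n}+\frac B{Z^2}+\frac{\overline W}Z,$$

$$W(P)\le s\sqrt n+1+Z\,W(Q)\le\overline W+s\sqrt n+\frac{th}{\sqrt n}+2 .$$

Dividing by $t$ gives the claim.

If the value is 1, then

$$W(Q)\le s\sqrt n+B+Z\overline W,$$

$$W(P)\le\frac h{\sqrt n}+1+\Big(\frac t{Z^2}+\frac{B^2}{Z^2}\cdot\frac1B\Big)W(Q)\le\overline W+\frac h{\sqrt n}+\frac{s\sqrt n}t+2.\qquad∎$$

### 5.2 Following a path in small space

*Proof of Lemma 9.* We define $R(y,y')$ for every vertex $y$ and proper descendant $y'$. Let $\mathcal T(y,y')$ be $\mathcal T(y)$ without the proper descendants of $y'$.

If $y'$ is a child of $y$, then $R(y,y')$ is a single vertex. It is the start, the end, and the station of $y$.

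Otherwise, let $\mu$ be the average of the depths of $y$ and $y'$, rounded down. Let $z$ be the ancestor of $y'$ at depth $\mu$. The tree $R(y,y')$ has four disjoint parts:

1. a copy of $\mathcal T(y,y')$;
2. $R(y,z)$;
3. $R(z,y')$;
4. another copy of $\mathcal T(y,y')$.

Join $y'$ in part 1 to the start of part 2. Join the end of part 2 to the start of part 3, and the end of part 3 to $y'$ in part 4. The start is $y$ in part 1, and the end is $y$ in part 4. The result is a tree of degree at most 3. Its stations lie in order on the main path and have no other neighbours.

**Size.** The recursion splits intervals on at most $L$ levels. On each level, the trees $\mathcal T(y,y')$ are edge-disjoint subtrees of $\mathcal T(v)$. If such a tree has $e$ edges, it contributes $2e+3\le5e$ new edges. Of these, $2\,\mathrm{dist}(y,y')+3\le5\,\mathrm{dist}(y,y')$ lie on the main path. Summing proves the first two claims.

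**Names.** Names are relative to the pair $(y,y')$. A vertex $x$ in part 1 or 4 is named by its part number, by $x$, and by a tag. The tag is the ancestor of $x$ at depth $\mu$, or blank if $x$ has depth less than $\mu$. A vertex in part 2 or 3 is named by its part number, by $z$, and by its name relative to the smaller pair.

Inside parts 1 and 4, the tag is written on descending to depth $\mu$ and erased on ascending from it. Neighbours there can be listed with $O(1)$ queries. Both copies of $y'$ carry the tag $z$. The starts and ends of parts 2 and 3 have names determined by $y$, $y'$ and $z$. Hence each of the three joining edges can be followed in either direction using only the stored names.

A full name has one entry per level of recursion and determines all the nested pairs. For the station $s_i$, the innermost pair is $(v_i,v_{i+1})$. ∎

Informally, part 1 computes the midpoint $z$ and part 4 erases it. In part 4 we cannot tell locally which neighbour is closer to the start. Lemma 3 does not need this information.

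### 5.3 Energy of the final game

*Proof of Lemma 10.* Every branch of the rail off its main path consists of OR vertices and has value 0. It hangs from an OR vertex, so it can be ignored. The stations then apply the gates of $v_{m-1},\dots,v_0$ to the correct inputs. Thus $G$ has the value of $v$.

If $g_0\le g_1\le\cdots$ are nonnegative and all partial sums of $d_0,d_1,\dots$ have absolute value at most $\Delta$, then summation by parts gives $|\sum_{i<j}d_ig_i|\le2\Delta\max_ig_i$. Apply this with $g_i=1/\beta_i$, and with $d_i=p_i-\hat p_i$ at OR vertices and $d_i=0$ elsewhere. By (1) and step 4, for every $j\le m$,

$$\alpha_j+\sum_{i<j,\ v_i\text{ OR}}\frac{p_i}{\beta_i}\le\alpha_j+\sum_{i<j,\ v_i\text{ OR}}\frac{\hat p_i}{\beta_i}+\frac{4\Delta}\epsilon=\alpha_0+\frac{4\Delta}\epsilon .\tag{4}$$

In the same way,

$$\beta_j+\sum_{i<j,\ v_i\text{ AND}}\frac{p_i}{\alpha_i}\le\beta_0+\frac{4\Delta}\epsilon .\tag{5}$$

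Let $j$ be the first index for which the winner of $v$ owns $v_j$ and also wins $l_j$. Put $j=m$ if there is none. This player wins all of $v_0,\dots,v_j$, and therefore wins every $l_i$ with $i<j$ whose parent belongs to the opponent.

The winner uses the following strategy: stay on the main path until $s_j$ and enter its side game, or continue to $u$ if $j=m$. In the side games that can be reached, use optimal flows. Outside the side games, the flow takes only the values 0 and 1.

**Value 0.** The $O(tL)$ edges outside the side games contribute $O(tL\sqrt n)$. By duality and (4), the side games contribute at most

$$\sum_{i<j,\ v_i\text{ OR}}\frac{\kappa t_i}{\beta_i}+\kappa\,\hat t\,\alpha_j\le\kappa\rho t\Big(\alpha_0+\frac{4\Delta}\epsilon\Big).$$

**Value 1.** Outside the side games, only the main path and the edges added in step 5 carry flow. These $O(nL)$ edges contribute $O(\sqrt nL)$. By duality and (5), the side games contribute at most

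$$\sum_{i<j,\ v_i\text{ AND}}\frac{\kappa t_i}{\hat t\,\alpha_i}+\kappa\beta_j\le\kappa\rho\Big(\beta_0+\frac{4\Delta}\epsilon\Big).$$

If $j=m$, the term for the $j$-th side game is absent and the bounds still hold. Since $\alpha_0,\beta_0\le1+\epsilon$, the lemma follows. ∎

### 5.4 Accuracy of the samples

*Proof of Lemma 11.*

**Size.** For $z\in[1,T]$, put $h_j=z/(z+2^j)$. For $j=\lceil\log z\rceil$ we have $h_j\in(1/3,1/2]$, so

$$z\Phi'(z)=\sum_jh_j(1-h_j)\ge\frac29 .$$

Let $\xi=Y-\Phi(t)$. The choice of $\hat t$ gives $|\Phi(\hat t)-\Phi(t)|\le2|\xi|$. Consequently $\rho\le e^{9|\xi|}$.

The variable $\xi$ is a sum of $L^4$ independent centred terms, each ranging over an interval of length $L^{-3}$. Thus $\mathbb E\xi^2\le1/(4L^2)$, and Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(8L^2)}$ for all real $\lambda$. Using $e^x\le1+xe^x$ and the Cauchy–Schwarz inequality,

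$$\mathbb E\rho\le1+9\sqrt{\mathbb E\xi^2}\,\sqrt{\mathbb Ee^{18|\xi|}}=1+O(1/L).$$

**Pivot.** Let $z$ be a deepest vertex of $\mathcal T(v)$ with $t(z)>t/2$. With probability more than $1/2$, the pivot lies in $\mathcal T(z)$. In that case every $\mathcal T(l_i)$ is disjoint from $\mathcal T(z)$ or properly contained in it, so $t_i\le t/2$. Hence $\mathbb E\max_it_i\le3t/4$.

**Profile.** The Dvoretzky–Kiefer–Wolfowitz inequality [Mas] says that the empirical distribution function of $N$ independent samples deviates somewhere by more than $\delta$ with probability at most $2e^{-2N\delta^2}$.

Fix $u$ and a type $\tau$. Apply the inequality to the variable that equals $i$ if the sampled leaf lies in $\mathcal T(l_i)$ with $v_i$ of type $\tau$, and equals $m$ otherwise. Summing over the two types gives $\Pr[\Delta>\delta\mid u]\le4e^{-2L^4\delta^2}$. Integrating over $\delta$ gives $\mathbb E[\Delta\mid u]=O(1/L^2)$. ∎

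### 5.5 Implementing the walk

*Proof of Lemma 12.* All wires and final games have degree at most 3, and their roots have at most two children. Lemma 8 adds at most one child to a root. So the degree is at most 4.

We name a vertex by the following list:

- the exit, or $\bot$, taken in each earlier wire, in both layers of each sample;
- the station used to enter each earlier side game;
- the current position in a wire, a final game, or a copy of $\mathcal T(v)$ at the bottom of the recursion.

There are $3L$ levels, each has $O(L^4)$ entries, and each entry has $O(L)$ names from $\mathcal T$. The list determines the current instruction of Algorithm 1 and whether types have been exchanged.

Passing to a neighbour changes the current position, and may append or remove one entry. By Lemma 9 this takes $O(1)$ queries.

The weight ratios at a vertex are simple expressions in $\sqrt n$, a power of 2, and the numbers $\hat t,\alpha_i,\beta_i$ of the relevant level. They need no queries. We find $\hat t$ by binary search, because $\Phi$ is increasing. Each sample of step 3 other than $u$ contains its station, and so reveals the index $i$ and the type of $v_i$.

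At most $L^4$ of the $\hat p_i$ are nonzero. Each multiplies one side of the rectangle by the ratio of the new area to the old, a rational number with $O(L)$ bits. Thus $\alpha_i$ and $\beta_i$ can be computed with $\mathrm{polylog}\,T$ gates.

Each access to the list costs $w\,\mathrm{polylog}\,T$ gates by a linear scan. Finally, it suffices to apply each $\mathsf C_x$ with error inverse polynomial in $T$, which takes $\mathrm{polylog}\,T$ gates. ∎

## 6 Proofs for the subset problem

*Proof of Lemma 13.* Choose a uniformly random function $g$ from the set of names to $[\lceil s^2/\eta\rceil]$. This costs no queries. With probability at least $1-\eta/2$, it is injective on the piece. Conditioned on that event, its minimizer is a uniformly random vertex.

Find the minimum value of $g$ on the piece by binary search, using the detection algorithm of Theorem 1. Then find the unique vertex with this value, using the second part of that theorem. Run these $O(\log T)$ calls with total error at most $\eta/2$. ∎

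*Proof of Lemma 14.* Start with the single piece $\mathcal T$. To process a piece $P$ of size $s$, obtain $\hat s\in[s,2s]$ from Theorem 2. If $\hat s\le B$, keep $P$.

Otherwise $s>B/2\ge20$. Draw $O(\log T)$ vertices by Lemma 13 and read their paths to the top of $P$. Each path costs $O(\min(n,s))=O(\sqrt{ns})$ queries. Write $P(x)$ for the subtree of $P$ rooted at $x$. By Hoeffding's inequality and a union bound, except with inverse polynomial probability, the fraction of samples in $P(x)$ is within $1/24$ of $|P(x)|/s$ for all $x$.

Take a deepest $x$ for which this fraction is at least $1/3$. Each child of $x$ has a subtree of size at most $3s/8$. Therefore

$$\frac s5\le\frac{7s}{24}\le|P(x)|\le1+\frac{3s}4\le\frac{4s}5 .$$

Delete the edge above $x$ and process both parts.

Every piece created by a cut has more than $B/10$ vertices, so there are $O(T/B)$ final pieces. The recursion has $O(\log T)$ levels. On each level we process $O(T/B)$ disjoint pieces, and the Cauchy–Schwarz inequality gives $\sum_P\sqrt{n|P|}=O(T\sqrt{n/B})$. A union bound over all calls completes the proof. ∎

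## 7 Proof of Theorem 7

For claim 1 take $k=1$ and $q=2$. For claim 2 take $k=2$ and let $q$ be the alphabet size. We may assume that $T$ is large, so $n\ge4k$. Put

$$N=k\lfloor T/n\rfloor,\qquad h=\lfloor n/4k\rfloor .$$

**The trees.** Given $z\in\mathbb Z_q^{N\times h}$, take the vertices $(j,i,b)$ with $j\in[N]$, $0\le i\le h$ and $b\in\mathbb Z_q$. The only child of $(j,i-1,b)$ is $(j,i,b+z_{j,i})$, and the leaf $(j,h,b)$ has label $b$. Join the $N$ vertices $(j,0,0)$ by a balanced binary tree with root $r$. All internal vertices are blank, or have type OR in claim 1.

The component of $r$ has at most $N(h+2)\le T$ vertices and depth at most $\log T+h\le n$. Its leaf labels are $\sigma_j(z)=\sum_iz_{j,i}$. Each query to the forest takes $O(1)$ queries to $z$. So an algorithm for the tree problem computes $g(\sigma(z))$, where $g$ is the corresponding problem on arrays of length $N$.

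**The adversary bound.** By [HLŠ, LMR+], the bounded-error query complexity of $g$ is, up to constant factors, the maximum of $\|\Gamma\|$ over real symmetric matrices $\Gamma$ with two properties:

- $\Gamma$ vanishes on pairs of inputs with the same value of $g$;
- $\|\Gamma\circ M_j\|\le1$ for every $j$, where $M_j$ indicates the pairs that differ at position $j$.

Fix an optimal $\Gamma$ for $g$. For $\iota\in[h]^N$, put $\Gamma_\iota[z,z']=\Gamma[\sigma(z),\sigma(z')]$ if $z$ and $z'$ agree outside the positions $(j,\iota_j)$, and 0 otherwise. This matrix is a direct sum of copies of $\Gamma$. Let $\Gamma'$ be the average of all $\Gamma_\iota$.

If $\phi$ is an eigenvector of $\Gamma$, then $z\mapsto\phi(\sigma(z))$ is an eigenvector of every $\Gamma_\iota$ with the same eigenvalue. Hence $\|\Gamma'\|\ge\|\Gamma\|$.

The matrix $\Gamma_\iota\circ M_{(j,i)}$ is zero unless $\iota_j=i$. In that case it is a direct sum of copies of $\Gamma\circ M_j$. Hence $\|\Gamma'\circ M_{(j,i)}\|\le1/h$.

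It follows that computing $g(\sigma(z))$ takes $\Omega(h)$ times as many queries as computing $g$. The known lower bounds for $g$ are $\Omega(\sqrt N)$ for OR [BBBV], $\Omega(N^{2/3})$ for element distinctness with $q\ge N$ [AS, Amb05], and $\Omega(N^{k/(k+1)})$ for $k$-sum with $q\ge N^k$ [BŠ]. In each case we obtain

$$\Omega\big(hN^{k/(k+1)}\big)=\Omega\big(T^{k/(k+1)}n^{1/(k+1)}\big).\qquad∎$$

## 8 Conclusion

For binary trees with size bound $T$ and depth bound $n\in[2\log T,T]$, we have determined, up to logarithmic factors, the quantum query complexity of AND-OR evaluation, and of element distinctness and $k$-sum over large alphabets. In each case an unknown tree is as hard as an array of $T/n$ cells with access cost $n$. For games, the algorithm is also efficient in time and space.

We leave three questions open.

1. **The logarithmic factors.** Is $O(\sqrt{nT})$ possible for all AND-OR trees? Theorem 5 achieves it for a constant number of alternations. We have not optimized the exponent in Theorem 4.
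2. **Other gates.** Copies indexed by leaves produce weights equal to subtree sizes, which is what AND and OR require. Can a similar construction produce the weights needed for majority or parity gates?
3. **Other array algorithms.** Which other problems on the labels can be solved on an unknown tree at about $n$ times their cost on $T/n$ items? Natural candidates are the algorithms for $k$-distinctness that beat the general $k$-subset bound.
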